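# Asymptotically exact testing in sup-norm when the null signal is not smoother than the alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $f$ from a Hölder ball of smoothness $\beta$ is observed in Gaussian white noise. We test $f=f_0$ against the functions of the same ball that are separated from $f_0$ in sup-norm. The exact separation constant $C^*$ is known for $f_0=0$. We find the separation radius as a functional of $f_0$, up to an error negligible with respect to the minimax rate. This is done for every $f_0$ in the ball if $\beta<1$ or $\beta$ is an integer, and for every $f_0$ in a smaller concentric ball otherwise. Zero turns out to be asymptotically the easiest null if and only if $\beta<1$. For all $\beta$ the hardest null has constant $2^{1/(2\beta+1)}C^*$. For $\beta<1$ every intermediate constant occurs, and some nulls have no constant at all. On Sobolev balls, in contrast, zero is the hardest fixed null.

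## 1. Introduction

Suppose that we observe
$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le 1,$$
where $W$ is a standard Wiener process and $\varepsilon\to0$. Write $\beta=l+s$, with an integer $l\ge0$ and $0<s\le1$, and put
$$\rho(f)=\sup_{x\ne y}\frac{|f^{(l)}(x)-f^{(l)}(y)|}{|x-y|^{s}},\qquad \mathcal F=\{f:\ \rho(f)\le1\}.$$
A ball of radius $L$ is reduced to $\mathcal F$ by dividing $f$ and $\varepsilon$ by $L$. Given $f_0\in\mathcal F$, we test
$$H_0:\ f=f_0\qquad\text{against}\qquad H_1:\ f\in\mathcal F,\quad \|f-f_0\|_\infty\ge a .$$
The summed error of a test $T$, possibly randomized, is $\mathbf P_{f_0}(T=1)+\sup_{f\in H_1}\mathbf P_f(T=0)$. Let $\mathcal R_\varepsilon(f_0,a)$ be its infimum over all tests. Fix $0<\gamma<1$. The **separation radius** at $f_0$ is
$$r_\varepsilon(f_0)=\inf\{a>0:\ \mathcal R_\varepsilon(f_0,a)\le\gamma\}.$$
The minimax rates of testing in sup-norm and at a fixed point are, respectively,
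$$\psi_\varepsilon=(\varepsilon^2\ln(1/\varepsilon))^{\beta/(2\beta+1)},\qquad \psi_{\varepsilon,0}=\varepsilon^{2\beta/(2\beta+1)}.$$
When $C(f_0)=\lim r_\varepsilon(f_0)/\psi_\varepsilon$ exists, we call it the **exact separation constant** (ESC) at $f_0$.

For $f_0=0$ the rate is due to Ingster (see Ingster (1993)). The ESC was found by Lepski (1993) for $\beta\le1$ and by Lepski and Tsybakov (2000) for all $\beta$. We shall use their result in the following form. Let $g^*(0)$ be the supremum of $g(0)$ over the functions on $\mathbf R$ with $\|g\|_2\le1$ and $\rho(g)\le1$, and set
$$\kappa=\frac4{2\beta+1},\qquad C^*=g^*(0)\,\kappa^{\beta/(2\beta+1)} .\tag{1}$$
For the zero null and the ball of radius $L$, the minimax summed error at separation $C\psi_\varepsilon$ tends to $0$ if $C>L^{1/(2\beta+1)}C^*$, and to $1$ if $C<L^{1/(2\beta+1)}C^*$. Moreover, $g^*(0)$ is approached by compactly supported functions (Theorems 1, 2 and Lemma 2 of that paper).

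In their Remark 2, Lepski and Tsybakov mention an extension to nulls that are smoother than the alternatives. Here we ask what happens when the null is simply a member of the model. Subtracting $f_0$ does not settle this. The set $\mathcal F-f_0$ is neither symmetric nor translation invariant, and the room it leaves for a perturbation depends on the position and the sign of the perturbation.

Later exact results in sup-norm concern adaptation and other models; see Dümbgen and Spokoiny (2001), Rohde (2008), and Brutsche and Riepl (2026). As far as we know, in this literature the null is either flat or is subtracted before smoothness is imposed.

Dependence on the null is the subject of local minimax testing. In Valiant and Valiant (2017), Balakrishnan and Wasserman (2019), and Chhor and Carpentier (2021), it arises because the variance of the data depends on the null. The same is true of Kotekal, Chhor and Gao (2024), who obtain sharp constants in sup-norm for counts. The work closest to ours is Wei and Wainwright (2020), where the dependence comes from the geometry of the parameter set. They treat ellipsoids with Euclidean separation, up to constant factors, and find that zero is the hardest null. We know of no earlier exact constants reflecting the position of the null in a smoothness class.

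We give two formulas for $r_\varepsilon(f_0)$. The first integrates the difficulties of the pointwise testing problems. It holds for all nulls if $\beta$ is an integer, and for nulls with $\rho(f_0)<1$ otherwise. For non-integer $\beta$ it fails on the sphere $\rho(f_0)=1$, where a perturbation at one point can force a perturbation far away. The second formula accounts for this effect and covers every null when $\beta<1$. For non-integer $\beta>1$ and $\rho(f_0)=1$ we obtain upper bounds and one exact rate, but no general formula.

## 2. Main results

For $t\in[0,1]$ and $a>0$ let
$$D(t,a)=\inf\{\|f-f_0\|_2:\ f\in\mathcal F,\ |f(t)-f_0(t)|\ge a\}.$$
This quantity governs testing at the point $t$. It is the inverse of a local modulus of continuity (cf. Donoho (1994), Cai and Low (2015)). It is upper semicontinuous in $t$, since $\mathcal F$ is invariant under addition of constants. For $\beta\le1$ it is explicit (see Section 3.4):
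$$D^2(t,a)=\min_\pm\int_0^1\big(a\pm(f_0(t)-f_0(x))-|x-t|^\beta\big)_+^2\,dx .$$
Define
$$Z_\varepsilon(a)=a^{-1/\beta}\int_0^1\exp\Big(-\frac{D^2(t,a)}{2\varepsilon^2}\Big)dt,\qquad a_\varepsilon(f_0)=\inf\{a>0:\ Z_\varepsilon(a)\le1\}.$$
The function $Z_\varepsilon$ is decreasing. Put $\mathcal F_0=\mathcal F$ if $\beta$ is an integer. Otherwise fix $\theta<1$ and put $\mathcal F_0=\{f:\rho(f)\le\theta\}$.

**Theorem 1.** *For every $\delta>0$ there are $C$ and $\varepsilon_0$, depending only on $\beta,\gamma,\delta,\theta$, such that for $\varepsilon<\varepsilon_0$*
$$r_\varepsilon(f_0)\le(1+\delta)\,a_\varepsilon(f_0)+C\psi_{\varepsilon,0}\qquad\text{for all }f_0\in\mathcal F,\tag{2}$$
$$r_\varepsilon(f_0)\ge(1-\delta)\,a_\varepsilon(f_0)-C\psi_{\varepsilon,0}\qquad\text{for all }f_0\in\mathcal F_0.\tag{3}$$

Thus, for $f_0\in\mathcal F_0$, we have $r_\varepsilon(f_0)\sim a_\varepsilon(f_0)$ whenever $a_\varepsilon(f_0)/\psi_{\varepsilon,0}\to\infty$, even if the rate is faster than $\psi_\varepsilon$. The test behind (2) is a maximum of linear statistics, each matched to the closest alternative at one grid point. Both the kernel and the threshold vary with the point.

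**Remark 1.** For integer $\beta$ one always has $r_\varepsilon(f_0)\ge c\psi_{\varepsilon,0}$, as shown in the proof of Theorem 3. Hence $r_\varepsilon(f_0)\asymp\max(a_\varepsilon(f_0),\psi_{\varepsilon,0})$ uniformly over the ball.

For non-integer $\beta$, (3) cannot be extended to all of $\mathcal F$ (Section 5.2). Many locations may force a perturbation at one and the same distant point, where it is then easy to see. A good test must inspect such points first.

To express this, divide $[0,1]$ into $n=\lceil\psi_\varepsilon^{-1/\beta}\rceil$ equal cells. For an ordering $\pi$ of the cells, let $S_k^\pi$ be the union of the first $k$ of them. Define
$$b_\varepsilon(f_0)=\min_\pi\ \sup\Big\{\|f-f_0\|_\infty:\ f\in\mathcal F,\ \int_{S_k^\pi}(f-f_0)^2\le2\varepsilon^2\ln k,\ \ k=1,\dots,n\Big\}.\tag{4}$$
The nested constraints resemble those in the generalized random energy model of Derrida (1985).

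**Theorem 2.** *If $0<\beta<1$, then $\sup_{f_0\in\mathcal F}|r_\varepsilon(f_0)-b_\varepsilon(f_0)|=o(\psi_\varepsilon)$.*

We now compare the nulls with one another.

**Theorem 3.** *(i) For every $\beta>0$,*
$$\limsup_{\varepsilon\to0}\ \sup_{f_0\in\mathcal F}\ r_\varepsilon(f_0)/\psi_\varepsilon\le2^{1/(2\beta+1)}C^*,$$
*and there is $f_0\in\mathcal F$ with $C(f_0)=2^{1/(2\beta+1)}C^*$.*

*(ii) If $\beta<1$, then*
$$\lim_{\varepsilon\to0}\ \inf_{f_0\in\mathcal F}\ r_\varepsilon(f_0)/\psi_\varepsilon=C^*.$$

*(iii) If $\beta\ge1$ and $f_0^{(l)}(x)=x^s$, then $C(f_0)=0$. More precisely,*
$$r_\varepsilon(f_0)\asymp\begin{cases}\psi_{\varepsilon,0},&\beta\text{ an integer},\\ \psi_{\varepsilon,0}\,(\ln(1/\varepsilon))^{l/(2l+1)},&\text{otherwise.}\end{cases}$$

So zero is asymptotically the easiest null exactly when $\beta<1$, and it is never the hardest. In the second line of (iii), a single cusp at the origin changes the rate of testing on the whole interval.

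Together with Examples 2 and 3 below, Theorem 3 gives the following.

**Corollary 1.** *The set of values of $C(f_0)$, $f_0\in\mathcal F$, is $[C^*,2^{1/(2\beta+1)}C^*]$ if $\beta<1$, and $[0,2^{1/3}C^*]$ if $\beta=1$. For $\beta<1$ there is $f_0\in\mathcal F$ such that both endpoints are limit points of $r_\varepsilon(f_0)/\psi_\varepsilon$.*

Sobolev balls are treated in Section 5.3.

## 3. Preliminary lemmas

Below, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $\varepsilon$ and, outside Section 5, they do not depend on $f_0$.

### 3.1. Change of scale

Let $N\ge1$. Subtract $f_0$, multiply time by $N$, and multiply amplitudes by $N^\beta$. The model becomes
$$dX(x)=g(x)\,dx+\sigma\,dW(x),\quad 0\le x\le N,\qquad \sigma=\varepsilon N^{\beta+1/2},\tag{5}$$
where
$$g\in\mathcal G=\{g:\ \rho(F+g)\le1\},\qquad F(x)=N^\beta f_0(x/N).$$
The null is now $g=0$, and separation $a$ in (5) corresponds to $aN^{-\beta}$ in the original model. The set $\mathcal G$ is convex and contains the constants, and $\rho(g)\le2$ on $\mathcal G$. Note that
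$$2\sigma^2\ln N\to\kappa\qquad\text{if }N\sim\psi_\varepsilon^{-1/\beta}.\tag{6}$$

**Lemma 1.** *Let $\rho(g)\le2$ on an interval of length at least $1$, and let $B=1+\min(\|g\|_2,\|g\|_\infty)$. Then $\|g^{(j)}\|_\infty\le CB$ for $j\le l$, and $|g(x)-g(y)|\le CB|x-y|^{\min(\beta,1)}$. For each $\delta>0$ there is $c(\delta)>0$ such that $\|g\|_\infty\ge\delta$ implies $\|g\|_2^2\ge c(\delta)$.*

*Proof.* On a unit interval, $g,\dots,g^{(l)}$ differ by at most $2$ from the corresponding derivatives of a Taylor polynomial of degree $l$. All norms on such polynomials are equivalent, which gives the first two bounds. The last assertion follows from the second bound when $\|g\|_2\le1$, and is trivial otherwise. ∎

We write $c_0=c(1)$.

### 3.2. Bounds for the summed error

**Lemma 2.** *Let $\Phi$ be a finite set of functions with $\|\phi\|_2^2\ge c$. Suppose that each alternative $g$ satisfies $\langle g,\phi\rangle\ge(1+2\delta)\|\phi\|_2^2$ for some $\phi\in\Phi$. Reject $g=0$ if $\int\phi\,dX\ge(1+\delta)\|\phi\|_2^2$ for some $\phi\in\Phi$. The summed error of this test is at most*
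$$e^{-\delta c/\sigma^2}\sum_{\phi\in\Phi}e^{-\|\phi\|_2^2/2\sigma^2}+e^{-\delta^2c/2\sigma^2}.$$

This is immediate from the union bound and the Gaussian tail inequality. Linear tests for convex alternatives go back to Burnashev (1979). For unions of convex sets see Goldenshluger, Juditsky and Nemirovski (2015).

The next lemma uses the truncated second moment method (see Ingster and Suslina (2003)). Its prior is built greedily, which allows the alternatives to overlap.

**Lemma 3.** *Fix an integer $K\ge1$ and $0<\delta<1$. Let $J_1,\dots,J_n$ be non-overlapping intervals, and let $2\le k_0\le n$. Suppose that for every ordering of the intervals there is an alternative $g$ with the following properties:*

*(a) $g$ vanishes outside at most $K$ intervals, called active, all of rank at least $k_0$;*

*(b) for each $k$, the integral of $g^2$ over the first $k$ intervals is at most $2(1-\delta)^2\sigma^2\ln k$.*

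*Then every test has summed error at least $1-\eta$, where $\eta=\eta(K,\delta,k_0)\to0$ as $k_0\to\infty$.*

*Proof.* Choose $g_1,\dots,g_M$, with $M=n^2$, one after another. At step $m$, order the intervals by decreasing number of indices $j<m$ for which they are active. Let $g_m$ be an alternative associated with this ordering. The interval of rank $k$ is then active for at most $KM/k$ indices $j<m$.

Let $\Lambda_m=d\mathbf P_{g_m}/d\mathbf P_0$. Let $\Lambda_{m,k}$ be the likelihood ratio for the restriction of $g_m$ to the first $k$ intervals of the $m$-th ordering. Let $A_m$ be the event that $\Lambda_{m,k}\le k^{1-\delta}$ for every rank $k$ that is active for $g_m$. Under $\mathbf P_{g_m}$ we have $\ln\Lambda_{m,k}\sim\mathcal N(e/2,e)$ with $e\le2(1-\delta)^2\ln k$. Chebyshev's inequality gives
$$\mathbf P_{g_m}(A_m^c)\le\eta_1=2K/(\delta^2\ln k_0).$$

Let $j<m$. If $g_j$ and $g_m$ have no common active interval, then $\mathbf E_0\Lambda_j\Lambda_m=1$. Otherwise let $k$ be the largest rank, in the $m$-th ordering, of a common active interval. Under $\mathbf P_0$, the ratio $\Lambda_m/\Lambda_{m,k}$ has mean one and is independent of $\Lambda_j$. Therefore $\mathbf E_0\Lambda_j\Lambda_mI\{A_m\}\le k^{1-\delta}$. It follows that
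$$\sum_{j<m}\big(\mathbf E_0\Lambda_j\Lambda_mI\{A_m\}-1\big)\le K^2Mk_0^{-\delta}.$$
Also $\mathbf E_0\Lambda_m^2I\{A_m\}\le n$. Hence $U=M^{-1}\sum_m\Lambda_mI\{A_m\}$ satisfies
$$\mathbf E_0U\ge1-\eta_1,\qquad \mathbf E_0U^2\le1+2K^2k_0^{-\delta}+1/k_0 .$$
The summed error of any test is at least $\mathbf E_0\min(1,U)\ge1-(\mathbf E_0(U-1)^2)^{1/2}$, and the lemma follows. ∎

Taking $K=1$ and $k_0=n=M$, we recover a familiar fact: the minimax summed error tends to $1$ as $M\to\infty$ if there are $M$ alternatives, supported on non-overlapping intervals, with
$$\|g\|_2^2\le2(1-\delta)^2\sigma^2\ln M.\tag{7}$$

### 3.3. Localization of alternatives

Multiplying an element of $\mathcal G$ by a cutoff function may take it out of $\mathcal G$. The next lemma repairs this. For integer $\beta$ it needs no slack in the constraint on $f_0$.

**Lemma 4.** *Let $f_0\in\mathcal F_0$ and $0<\delta<1/2$. There is $C_1=C_1(\beta,\theta,\delta)$ with the following property. Suppose that $g\in\mathcal G$, $|g(t)|\ge1$, $\|g\|_2^2\le E$, and $[t-R,t+R]\subset[0,N]$, where $R=C_1(1+E)^{C_1}$. Then there is $\tilde g\in\mathcal G$, supported in $[t-R,t+R]$, with $|\tilde g(t)|\ge1-\delta$ and $\|\tilde g\|_2^2\le E$.*

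*Proof.* Move the origin to $t$, and scale $g$ down so that $|g(0)|=1$. Note that $E\ge c_0$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put $\chi_r=\chi(\cdot/r)$ for $r\ge1$. In this proof $c$ and $C$ depend only on $\beta$.

*Non-integer $\beta$.* We have $(\chi_rg)^{(l)}=\chi_rg^{(l)}+w$, where $\|w\|_\infty+\|w'\|_\infty\le C(1+E)/r$ by Lemma 1. Let $\Delta$ denote the increment from $y$ to $x$. Then
$$\Delta(F^{(l)}+\chi_rg^{(l)})=(1-\chi_r(x))\,\Delta F^{(l)}+\chi_r(x)\,\Delta(F+g)^{(l)}+g^{(l)}(y)\,\Delta\chi_r .$$
Hence $\rho(F+\chi_rg)\le1+C(1+E)r^{-s}$. For $\tilde g=(1-\delta)\chi_rg$, convexity gives
$$\rho(F+\tilde g)\le1-\delta(1-\theta)+C(1+E)r^{-s}.$$
It suffices to take $r^s=C(1+E)/(\delta(1-\theta))$.

*Integer $\beta=m$.* Put $v=g^{(m)}$, so that $|v|\le2$. Every function whose $m$-th derivative is $\vartheta v$, with measurable $0\le\vartheta\le1$, belongs to $\mathcal G$. We shall cut off $v$ and restore its moments near the origin.

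Let $I=[-r_0,r_0]$. On $I$, the function $g$ differs from its Taylor polynomial of degree $m-1$ at $0$ by at most $r_0^{m-1}\int_I|v|$. This polynomial has modulus $1$ at $0$, so its $L_2(I)$-norm is at least $c\sqrt{r_0}$. Taking $r_0=C(1+E)$ with $C$ large, we obtain
$$\int_I|v|\ge c\,r_0^{1-m}.$$

Let $P\neq0$ be a polynomial of degree less than $m$, and write $\|P\|=\max_I|P|$. By the Remez inequality, $\{x\in I:|P(x)|\le\zeta\|P\|\}$ has measure at most $8r_0\zeta^{1/m}$ for $0<\zeta<1$. Take $\zeta=c\,r_0^{-m^2}$ with $c$ small and use $|v|\le2$. This gives
$$\int_I|v|P^2\ge c\,r_0^{-q}\|P\|^2,\qquad q=2m^2+m.$$
Consequently, for any $\mu_0,\dots,\mu_{m-1}$ there is a polynomial $P$ of degree less than $m$ such that
$$\int_I|v(x)|P(x)x^j\,dx=\mu_j\quad(j<m),\qquad \|P\|\le Cr_0^q\max_j|\mu_j|.\tag{8}$$

Put $r_1=Cr_0^{2(q+m)+1}$ with $C$ large. Among the numbers $r=2^ir_1$, $0\le i<\lceil\delta^{-2}\rceil$, there is one with $\int_{r\le|x|\le2r}g^2\le\delta^2E$. For this $r$ set
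$$\mu_j=\int\chi_r\,v\,x^j\,dx=(-1)^m\int g\,(\chi_rx^j)^{(m)}dx .$$
The last integrand vanishes outside $r\le|x|\le2r$, so
$$|\mu_j|\le C\delta\sqrt E\;r^{j-m+1/2}.\tag{9}$$
The polynomial in (8) therefore satisfies $\|P\|\le\delta r_0^{-m}$. Let $w=|v|P$ on $I$ and $w=0$ elsewhere, and define
$$g_1(x)=\int_{-\infty}^xQ_x(y)\,(\chi_rv-w)(y)\,dy,\qquad Q_x(y)=\frac{(x-y)^{m-1}}{(m-1)!}.$$
The moments of $\chi_rv-w$ of order less than $m$ vanish, so $g_1$ is supported in $[-2r,2r]$. Also $g_1^{(m)}=\vartheta v$ with $0\le\vartheta\le1+\delta$. Thus $(1-\delta)g_1\in\mathcal G$.

It remains to compare $g_1$ with $\chi_rg$ for $|x|\le2r$. Integration by parts gives
$$\int_{-\infty}^xQ_x\chi_rv=\chi_r(x)g(x)+(-1)^m\int_{-\infty}^xg\,(Q_x\chi_r)^{(m)}.$$
Here $(Q_x\chi_r)^{(m)}$ is bounded by $C/r$ and vanishes outside $r\le|y|\le2r$. The last integral is thus at most $C\delta\sqrt{E/r}$ in modulus. Next, $|\int_{-\infty}^xQ_xw|$ is zero for $x<-r_0$ and at most $C\delta$ on $I$. By (9), it is at most $C\delta\sqrt{E/r}$ for $x>r_0$. Since $E\le r$ and $r_0\le CE$, we conclude that
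$$|g_1(0)|\ge1-C\delta,\qquad\|g_1\|_2\le(1+C\delta)\sqrt E.$$
Take $\tilde g=(1-\delta)g_1/(1+C\delta)$ and rename $\delta$. ∎

### 3.4. Cones and one-sided kernels

For $\beta\le1$ define the cone of height $a$ at $t$ by
$$u_{t,a}(x)=\big(a+F(t)-F(x)-|x-t|^\beta\big)_+ .$$
It belongs to $\mathcal G$, because $F+u_{t,a}$ is the maximum of two functions of seminorm at most $1$. Every $g\in\mathcal G$ satisfies
$$g(x)\ge g(t)+F(t)-F(x)-|x-t|^\beta.\tag{10}$$
Thus $u_{t,a}$ has the least energy $\|g\|_2^2$ among all $g\in\mathcal G$ with $g(t)\ge a$. Downward cones are obtained by replacing $(F,g)$ with $(-F,-g)$. Applied to $F=0$ on $\mathbf R$, this observation and (1) give
$$E_0(a):=\int_{\mathbf R}(a-|x|^\beta)_+^2\,dx=\kappa\,(a/C^*)^{2+1/\beta}.\tag{11}$$
We also use the following fact. For $0<s<1$, the function $x^s+y^s-(x+y)^s$ increases in each of $x,y\ge0$, so that
$$x^s+y^s-(x+y)^s\ge(2-2^s)\min(x,y)^s.\tag{12}$$

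**Lemma 5.** *Let $\beta<1$, and let $\mathcal X\subset[0,N]$ consist of $m$ points. For $y\in\mathcal X$ put $q_y(t)=F(y)+|t-y|^\beta$. The set $\mathcal T$ of points where two of these functions coincide is finite. For $t\notin\mathcal T$, let $B_j(t)$ consist of the $j$ points $y$ with the smallest values $q_y(t)$. Then there are at most $2\cdot4^jm$ different sets $B_j(t)$.*

*Proof.* We use the sampling argument of Clarkson and Shor (1989); see also Sharir (1991). For $y<y'$, the function $|t-y|^\beta-|t-y'|^\beta$ first decreases from $0$, then increases, and then decreases to $0$, each time strictly. Hence $q_y$ and $q_{y'}$ meet at most twice.

It follows that, for any subset $\mathcal X'$, the sequence of successive minimizers of $q_y(t)$ over $y\in\mathcal X'$ contains no alternation $y,y',y,y'$. Such a sequence has length at most $2m-1$ (Davenport and Schinzel (1965)).

Now let $\mathcal X'$ contain each point independently with probability $1/2$. Suppose that $B_j(\tau-)\ne B_j(\tau+)$. Choose $y\in B_j(\tau-)\setminus B_j(\tau+)$ and $y'\in B_j(\tau+)\setminus B_j(\tau-)$. With probability at least $4^{-j}$, the set $\mathcal X'$ meets $B_j(\tau-)\cup B_j(\tau+)$ exactly in $\{y,y'\}$. In that case the minimizer over $\mathcal X'$ changes at $\tau$. Taking expectations, we see that there are at most $4^j(2m-2)$ such points $\tau$. ∎

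**Lemma 6.** *For each integer $m\ge1$ there are bounded kernels $K_\pm$, supported in $[-2m,2m]$, with the following property. If $b\ge0$, $g^{(m-1)}$ is absolutely continuous, and $g^{(m)}\le b$ on $[t-2mh,t+2mh]$, then*
$$\pm g(t)\le\pm\frac1h\int K_\pm\Big(\frac{x-t}h\Big)g(x)\,dx+Cbh^m.$$

*Proof.* Let $P$ be the polynomial of degree less than $m$ that interpolates $g$ at $t+uhz_1,\dots,t+uhz_m$, where $1\le u\le2$. Then $g(t)-P(t)$ is the product of $\prod_i(-uhz_i)$ and a divided difference of order $m$, which is at most $b/m!$. The factor $\prod_i(-uhz_i)$ is positive for $z=(-1,-2,\dots,-m)$ and negative for $z=(1,-2,\dots,-m)$. In each case $P(t)=\sum_ic_ig(t+uhz_i)$, with coefficients independent of $u$ and $h$. Average over $u$. ∎

## 4. Proofs of Theorems 1–3

### Proof of Theorem 1

Let $0<\delta<1/4$ and $0<a\le1$. Use (5) with $N=a^{-1/\beta}$, and put
$$E(t)=\inf\{\|g\|_2^2:\ g\in\mathcal G,\ |g(t)|\ge1\}\ge c_0.$$
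Then
$$\sigma=(\psi_{\varepsilon,0}/a)^{(2\beta+1)/(2\beta)},\qquad Z_\varepsilon(a)=\int_0^Ne^{-E(t)/2\sigma^2}dt.$$
In particular, $a_\varepsilon(f_0)\le1/2$ for small $\varepsilon$. We shall find $\sigma_0=\sigma_0(\beta,\gamma,\delta,\theta)$ such that, for $\sigma\le\sigma_0$,
$$Z_\varepsilon(a)\le1\ \Longrightarrow\ \mathcal R_\varepsilon(f_0,(1+3\delta)a)\le\gamma\qquad(f_0\in\mathcal F),\tag{13}$$
$$Z_\varepsilon(a)\ge1\ \Longrightarrow\ \mathcal R_\varepsilon(f_0,(1-3\delta)a)>\gamma\qquad(f_0\in\mathcal F_0).\tag{14}$$
The condition $\sigma\le\sigma_0$ has the form $a\ge C\psi_{\varepsilon,0}$. Since $Z_\varepsilon$ is decreasing, (13) and (14) imply the theorem.

*Proof of (13).* By Lemma 1 there is $\eta\le1$ such that every $g\in\mathcal G$ with $\|g\|_\infty\le2$ oscillates by at most $\delta/(1+2\delta)$ on intervals of length $\eta$. Divide $[0,N]$ into cells with lengths in $[\eta/2,\eta]$. In the $j$-th cell choose a point $t_j$ at which $e^{-E(t)/2\sigma^2}$ does not exceed its average over the cell.

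Let $\phi_{j,\pm}$ be the element of least norm in the $L_2$-closure of the convex set $\{g\in\mathcal G:\pm g(t_j)\ge1\}$. Every $g$ in this set satisfies $\langle g,\phi_{j,\pm}\rangle\ge\|\phi_{j,\pm}\|_2^2$. Furthermore,
$$\|\phi_{j,\pm}\|_2^2\ge c_0,\qquad\sum_{j,\pm}e^{-\|\phi_{j,\pm}\|_2^2/2\sigma^2}\le4/\eta .$$

Let $g\in\mathcal G$ and $\|g\|_\infty\ge1+3\delta$. Choose $\lambda\le1/(1+2\delta)$ with $\|\lambda g\|_\infty=(1+3\delta)/(1+2\delta)$. Then $\lambda g\in\mathcal G$, and $|\lambda g(t_j)|\ge1$ for some $j$. Hence $\langle g,\phi\rangle\ge(1+2\delta)\|\phi\|_2^2$ for $\phi=\phi_{j,+}$ or $\phi=\phi_{j,-}$. Lemma 2 gives (13).

*Proof of (14).* Let $m(E)$ be the measure of $\{t:E(t)<E\}$. For small $\sigma$ there is $E\ge c_0$ with $m(E)\ge e^{(1-\delta)E/2\sigma^2}$. Indeed, otherwise
$$Z_\varepsilon(a)=\int_{c_0}^\infty m(E)\,e^{-E/2\sigma^2}\frac{dE}{2\sigma^2}\le\delta^{-1}e^{-\delta c_0/2\sigma^2}<1 .$$

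Take $R$ from Lemma 4. The set $\{t\in[R,N-R]:E(t)<E\}$ contains $M\ge(m(E)-2R)/(4R)$ points at mutual distances greater than $2R$. As $R$ is polynomial in $E$, we have $\ln M\ge(1-2\delta)E/2\sigma^2$ for small $\sigma$, uniformly in $E\ge c_0$.

Apply Lemma 4 at each of these points, and multiply the resulting functions by $1-2\delta$. We get $M$ disjointly supported elements of $\mathcal G$ with sup-norm at least $1-3\delta$. Their energy is at most
$$(1-2\delta)^2E\le2(1-\delta)^2\sigma^2\ln M.$$
Now (7) gives (14). ∎

### Proof of Theorem 2

Use (5) with $N=n$, so that the cells have unit length and (6) holds. Put $b=n^\beta b_\varepsilon(f_0)$. The constraints in (4) become
$$\int_{S_k^\pi}g^2\le2\sigma^2\ln k,\qquad k=1,\dots,n.\tag{15}$$
By Lemma 1, $b\le C$. Fix $0<\delta<1$.

*Lower bound.* We may assume $b>2\delta$. For each $\pi$ there is $g\in\mathcal G$ satisfying (15) with $\|g\|_\infty\ge b-\delta$. Put
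$$\tilde g=(1-\delta)\,\mathrm{sign}(g)\,(|g|-\delta)_+ .$$
The function $F+\mathrm{sign}(g)(|g|-\delta)_+$ is the pointwise median of $F$, $F+g-\delta$ and $F+g+\delta$. Hence $\tilde g\in\mathcal G$.

On every cell where $\tilde g$ does not vanish identically, $g$ has energy at least $c(\delta)$. By (15), there are at most $(\kappa+1)/c(\delta)$ such cells, and their ranks are at least $e^{c(\delta)/2\sigma^2}\to\infty$. Since $|\tilde g|\le(1-\delta)|g|$, Lemma 3 applies. For small $\varepsilon$, uniformly in $f_0$, we obtain
$$n^\beta r_\varepsilon(f_0)\ge(1-\delta)(b-2\delta).$$

*Upper bound.* Let $\pi$ attain the minimum in (4), and put $a=b+\delta$. Divide the cells into subcells of length $\eta$, where $2\eta^\beta\le\delta$. Let $\mathcal X_k$ be the set of midpoints of the subcells of $S_k^\pi$. Fix an integer $K$ with $K\eta\delta^2\ge\kappa+1$. Let $\mathcal T$ be the finite set given by Lemma 5 for $\mathcal X_n$.

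Take $t\in[0,n]\setminus\mathcal T$. The cone $u_{t,a}$ belongs to $\mathcal G$ and has height $a>b$, so it violates (15). Increasing the index by a factor of at most $2$, we find $k=k(t)$, equal to $n$ or to a power of $2$, such that
$$\int_{S_k^\pi}u_{t,a}^2>\max\{0,\ 2\sigma^2\ln(k/2)\}.\tag{16}$$
For $y\in\mathcal X_k$ put $w_t(y)=a+\delta+F(t)-q_y(t)$. Then $w_t(y)\le a+\delta$. On the subcell of $y$, the function $F(x)+|x-t|^\beta$ differs from $q_y(t)$ by at most $\delta$. Hence $u_{t,a}\le w_t(y)_+$ there.

Select the points $y\in\mathcal X_k$ with $w_t(y)>0$. If there are more than $K$ of them, keep only the $K$ with the largest values of $w_t$. Let $\phi_t$ equal $\delta\lceil w_t(y)/\delta\rceil$ on the subcell of each selected $y$, and $0$ elsewhere. If no point was discarded, then $\phi_t\ge u_{t,a}$ on $S_k^\pi$. Otherwise $\|\phi_t\|_2^2\ge\kappa+1$. In both cases, by (16) and (6),
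$$\|\phi_t\|_2^2\ge\max\{\eta\delta^2,\ 2\sigma^2\ln(k/2)\}.$$

The selected points form a set $B_j(t)\subset\mathcal X_k$ with $j\le K$, and $\phi_t$ has a bounded number of possible heights. By Lemma 5, there are at most $Ck$ different functions $\phi_t$ with $k(t)=k$. Therefore the set $\Phi_+$ of all the $\phi_t$ satisfies
$$\sum_{\phi\in\Phi_+}e^{-\|\phi\|_2^2/2\sigma^2}\le C\ln n,$$
where $C$ depends on $\delta$.

Now let $g\in\mathcal G$ and $\max g\ge a+5\delta$. Choose $t\notin\mathcal T$ with $g(t)\ge a+4\delta$. By (10), on each selected subcell we have $g\ge w_t(y)+2\delta\ge\phi_t+\delta$. Since $\phi_t\le a+2\delta$,
$$\langle g,\phi_t\rangle\ge\Big(1+\frac{\delta}{a+2\delta}\Big)\|\phi_t\|_2^2 .$$
Construct $\Phi_-$ in the same way from the downward cones, and apply Lemma 2 to $\Phi_+\cup\Phi_-$. As $\sigma^{-2}\asymp\ln n$, the summed error tends to $0$ uniformly in $f_0$. Thus $n^\beta r_\varepsilon(f_0)\le b+6\delta$ for small $\varepsilon$. Since $\delta$ is arbitrary, the theorem follows. ∎

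### Proof of Theorem 3

*Proof of (i).* Since $\rho(f-f_0)\le2$, the upper bound follows from the theorem of Lepski and Tsybakov with $L=2$.

For the lower bound, choose functions $\varphi_k$ with $\|\varphi_k\|_2\le1$, $\rho(\varphi_k)\le1$ and $\varphi_k(0)\to g^*(0)$, supported in $[-d_k,d_k]$ with $d_k=o(\ln k)$. Put $h_k=1/(k\ln^3k)$. For $k\ge k_1$, with $k_1$ large, there are disjoint intervals $J_k\subset[0,1]$ of lengths $h_k\ln k$. Let $x_k$ be their centers, and set
$$v_k(x)=h_k^\beta\varphi_k\big((x-x_k)/h_k\big).$$
We have $|\varphi_k^{(l)}|\le d_k^s$. Hence, for $k_1$ large, $|v_k^{(l)}(x)|\le\frac12\mathrm{dist}(x,J_k^c)^s$. It follows that $\sum_k\pm v_k\in\mathcal F$ for every choice of signs. Take $f_0=-\sum_kv_k$.

Given $0<\delta<1$, let $M$ be the least integer exceeding $k_1+2/\delta$ such that
$$4h_M^{2\beta+1}\le2(1-\delta)^2\varepsilon^2\ln\lfloor\delta M\rfloor .$$
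Then $4h_M^{2\beta+1}\sim(1-\delta)^2\kappa\,\varepsilon^2\ln(1/\varepsilon)$. The alternatives $f_0+2v_k$, $M\le k<(1+\delta)M$, satisfy (7). Their distance from $f_0$ is at least
$$(1+o(1))\,2g^*(0)\Big(\frac{h_M}{1+\delta}\Big)^\beta\sim\frac{(1-\delta)^{2\beta/(2\beta+1)}}{(1+\delta)^\beta}\;2^{1/(2\beta+1)}C^*\psi_\varepsilon .$$
Let $\delta\to0$.

*Proof of (ii).* The zero null gives the upper bound. For the lower bound take $N=\psi_\varepsilon^{-1/\beta}$ and $a<C^*$. Put $\omega(d)=d^\beta+R^\beta-(R+d)^\beta$. As $R\to\infty$, $\omega(d)$ increases to $d^\beta$. By (11) and (12), we can fix $R$ so that $(a-\omega(|x|))_+$ vanishes for $|x|\ge R$ and has energy less than $\kappa$.

Given $z\in[0,N]$, let $\Psi(x)=(R+|x-z|)^\beta$. Let $t_\pm$ minimize $\Psi\pm F$ over $[0,N]$, and put $d_\pm=|t_\pm-z|$. Comparing the two minima with the values at $z$ and adding, we get
$$d_+^\beta+d_-^\beta\le2R^\beta+F(t_-)-F(t_+)\le2R^\beta+(d_++d_-)^\beta .$$
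By (12), $\min(d_+,d_-)\le CR$. Suppose that $d_+\le CR$ and write $t=t_+$; in the other case use a downward cone at $t_-$. By minimality and concavity,
$$F(t)-F(x)\le\Psi(x)-\Psi(t)\le(R+|x-t|)^\beta-R^\beta .$$
Hence $u_{t,a}(x)\le(a-\omega(|x-t|))_+$.

Thus, whatever $f_0$ is, within distance $CR$ of every point there is a cone of height $a$, with support of length at most $2R$ and energy below a fixed number smaller than $\kappa$. We can choose $cN$ such cones with disjoint supports. It remains to apply (6) and (7).

*Proof of (iii), integer $\beta$.* Here $g^{(\beta)}\le0$ for all $g\in\mathcal G$. Use the notation of the proof of Theorem 1. Lemma 6, with $b=0$ and $2\beta h=\min(t,N-t)$, gives
$$E(t)\ge\max\{c_0,\ c\min(t,N-t)\}.$$
So $Z_\varepsilon(a)\le1$ when $\sigma$ is below a fixed constant. By (2), $r_\varepsilon(f_0)\le C\psi_{\varepsilon,0}$.

The converse holds for every $f_0\in\mathcal F$. Take $N=A\varepsilon^{-2/(2\beta+1)}$, so that $\sigma=A^{\beta+1/2}$. Let $g_\pm\in\mathcal G$ vanish on $[1,N]$ and satisfy $(F+g_\pm)^{(\beta)}=\pm1$ on $[0,1]$. Then $\|g_\pm\|_2\le2$ and $|g_+(0)-g_-(0)|=2/\beta!$. One of the two functions has sup-norm at least $1/\beta!$, and its law is within $2/\sigma$ of $\mathbf P_0$ in total variation. Choosing $A$ large gives $r_\varepsilon(f_0)\ge c\psi_{\varepsilon,0}$.

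*Proof of (iii), non-integer $\beta$: upper bound.* Take $N=\lceil\varepsilon^{-2/(2\beta+1)}\rceil$, so that $\sigma\to1$. Put $H=(\ln N)^{1/(2l+1)}$ and $I=[2lH,N-2lH]$. Since $F^{(l)}(x)=x^s$, every $g\in\mathcal G$ satisfies
$$g^{(l)}(x)\le g^{(l)}(0),\qquad0\le x\le N.$$

On each unit cell, let $\hat g$ be the projection of $dX$ on the polynomials of degree $l$. The biases of $\hat g$ and $\hat g^{(l)}$ are bounded by $C$. Consider the following statistics:

- $\hat g^{(l)}(0)$;
- the values of $\hat g$ on the $O(H)$ cells not contained in $I$;
- $H^{-1}\int K_\pm((x-t)/H)\,dX(x)$ for $t\in I\cap(l+1)^{-1}\mathbf Z$, with the kernels of Lemma 6 for $m=l$.

Note that $\sqrt{(\ln N)/H}=H^l$. Hence, for large $A$, with probability at least $1-\gamma/2$ the stochastic term of the first statistic is at most $A$ in modulus, and those of all the others are at most $AH^l$. Accept the null if the statistics themselves obey these bounds.

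On this event $g=0$ is accepted. On the same event, any accepted $g$ has $g^{(l)}\le C$ everywhere and $|g|\le CH^l$ on the outer cells. By Lemma 6, $|g|\le CH^l$ at the grid points too. On each cell $g$ is within $2$ of a polynomial of degree $l$, so $\|g\|_\infty\le CH^l$. Therefore $r_\varepsilon(f_0)\le CH^lN^{-\beta}$, as required.

*Proof of (iii), non-integer $\beta$: lower bound.* Take $N=A\varepsilon^{-2/(2\beta+1)}$ and again $H=(\ln N)^{1/(2l+1)}$. Let $g_0$ vanish on $[1,N]$ and satisfy $(F+g_0)^{(l)}(x)=\max(x,1)^s$. Then $g_0\in\mathcal G$ and $\|g_0\|_2\le1$. By (12), for $x\ge2$ and all $y\ge0$,
$$|\max(x,1)^s-\max(y,1)^s|\le|x-y|^s-(2-2^s)\min(|x-y|,1)^s .$$
Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. If $c$ is small, the last inequality shows that
$$g_0+cH^l\varphi((\cdot-t)/H)\in\mathcal G\qquad\text{for }2+H\le t\le N-H.\tag{17}$$
There are $M\asymp N/H$ such bumps with disjoint supports. Each has energy $c^2\|\varphi\|_2^2\ln N$, which satisfies (7) for small $c$.

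So these alternatives are asymptotically indistinguishable from $g_0$. The law $\mathbf P_{g_0}$ is within $1/\sigma$ of $\mathbf P_0$ in total variation. For large $A$, the summed error of any test of $g=0$ is therefore eventually greater than $\gamma$. Thus $r_\varepsilon(f_0)\ge cH^lN^{-\beta}$. ∎

## 5. Examples and extensions

### 5.1. Explicit constants for $0<\beta\le1$

Take $N=\psi_\varepsilon^{-1/\beta}$. Let $e(t)$ be the smaller of the energies of the upward and downward cones of height $a$ at $t$. By (2), (6) and (7), we have two rules.

- If $\int_0^NN^{-e(t)/\kappa'}dt\to0$ for some $\kappa'>\kappa$, then $\limsup r_\varepsilon(f_0)/\psi_\varepsilon\le a$.
- If there are $N^{d-o(1)}$ cones on disjoint intervals with energy at most $d\kappa'$, where $d>0$ and $\kappa'<\kappa$, then $\liminf r_\varepsilon(f_0)/\psi_\varepsilon\ge a$.

Since $e(t)\ge c(a)$, sets of measure $N^{o(1)}$ can be ignored in the first rule. This applies in particular to bounded neighborhoods of the endpoints.

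**Example 1.** *Continuously differentiable nulls, $\beta=1$.* For a linear function of slope $u\in(-1,1)$, both cones have energy
$$\frac{a^3}3\Big(\frac1{1+u}+\frac1{1-u}\Big)=\frac{E_0(a)}{1-u^2}.$$
For $|u|=1$ the energy on $\mathbf R$ is infinite. The slope of $F$ is asymptotically constant on bounded windows, uniformly in their position. On an interval of length $cN$, its modulus is close to $\min|f_0'|$. The two rules give
$$C(f_0)=C^*\Big(1-\min_{t\in[0,1]}|f_0'(t)|^2\Big)^{1/3}.$$
So, when the smoothness constraint is placed on $f$, even an infinitely differentiable null can change the constant.

**Example 2.** *Nulls with cusps.* Let $f_0(x)=\mathrm{dist}(x,S)^\beta$, where $S=\{0\}\cup\{k^{-\nu}:k\ge1\}$ and $\nu>0$. The box dimension of $S$ is $d=1/(1+\nu)$. We claim that
$$C(f_0)=\begin{cases}C^*\max(1,\,2d^\beta)^{1/(2\beta+1)},&\beta<1,\\ C^*(2d)^{1/3},&\beta=1.\end{cases}\tag{18}$$

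The points $Nk^{-\nu}$, $2\le k\le cN^d$, are more than $2a^{1/\beta}$ apart if $c$ is small. The upward cones at these points are $(a-2|x-t|^\beta)_+$, with energy $2^{-1/\beta}E_0(a)$. The second rule, (11) and Theorem 3(ii) give the lower bound.

Conversely, every cone dominates $(a-2|x-t|^\beta)_+$ in modulus. So $e(t)\ge2^{-1/\beta}E_0(a)$ away from the endpoints. The $R$-neighborhood of $NS$ and of the midpoints of its gaps has measure $O(N^d)$. Outside this set there are two cases.

- For $\beta<1$, the slope of $F$ near $t$ is $O(R^{\beta-1})$, so $e(t)\ge E_0(a)-\eta$ with $\eta\to0$ as $R\to\infty$.
- For $\beta=1$, the slope is $\pm1$, so $e(t)\ge a^2R$.

The first rule now proves (18).

**Example 3.** *A null without an ESC, $\beta<1$.* Let $f_0(x)=\mathrm{dist}(x,S)^\beta$. Now $S$ consists of $0$, $1$ and the blocks $\ell_j\mathbf Z\cap[2^{-j},2^{-j+1}]$, $j\ge3$, where $\ell_j=2^{-j!}$.

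Along $N=j/\ell_j$, the $j$-th block supplies $N^{1-o(1)}$ cusps whose rescaled spacing tends to infinity. As in Example 2, and by Theorem 3(i), $r_\varepsilon(f_0)/\psi_\varepsilon\to2^{1/(2\beta+1)}C^*$.

Along $N=1/(j\ell_{j+1})$, the blocks with index at most $j$ contain $N^{o(1)}$ points. On the intervals occupied by the remaining blocks, $0\le F\le j^{-\beta}$. Hence, for each $\eta>0$, we have $e(t)\ge E_0(a)-\eta$ outside a set of measure $N^{o(1)}$. By the first rule and Theorem 3(ii), $r_\varepsilon(f_0)/\psi_\varepsilon\to C^*$.

This completes the proof of Corollary 1.

### 5.2. Failure of the pointwise formula on the sphere

**Example 4.** *Non-integer $\beta>1$.* Let $f_0^{(l)}(x)=x^s$ and $N=A\psi_\varepsilon^{-1/\beta}$. Then $2\sigma^2\ln N\to\kappa A^{2\beta+1}$. The functions (17) with $H=1$ have height $c$ at $t$ and energy at most $2$. If $\kappa A^{2\beta+1}>2$, it follows that $Z_\varepsilon(cN^{-\beta})\to\infty$. Thus $a_\varepsilon(f_0)\ge c\psi_\varepsilon$, whereas $r_\varepsilon(f_0)=o(\psi_\varepsilon)$ by Theorem 3(iii).

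**Example 5.** *The case $\beta<1$.* Here the null depends on $\varepsilon$, which suffices to rule out a uniform bound (3). By continuity there is $a_0$ with
$$2^{-1/\beta}E_0(a_0)<\kappa<\tfrac12(1+2^{-1/\beta})E_0(a_0).$$
Take $N=n$ and points $t_j$ spaced $\ln n$ apart in $[n/2,3n/4]$. Put
$$F(x)=\min\Big\{x^\beta,\ \min_j\big(t_j^\beta-a_0+|x-t_j|^\beta\big)\Big\}.$$
Then $\rho(F)\le1$, $F(0)=0$ and $F(x)\ge x^\beta-a_0$. By (12), $F(x)=x^\beta$ outside bounded neighborhoods of the $t_j$. On these neighborhoods,
$$F(x)=x^\beta-(a_0-|x-t_j|^\beta)_++o(1).$$

Let $a_0<a<2a_0$. By (12), the cone $u_{t_j,a}$ is supported in bounded neighborhoods of $t_j$ and of $0$. There it converges to $(a-2|x-t_j|^\beta)_+$ and to $(a-a_0-x^\beta)_+$, respectively. Its energy tends to
$$2^{-1/\beta}E_0(a)+\tfrac12E_0(a-a_0),$$
which is less than $\kappa$ if $a$ is close to $a_0$. The cone exceeds $(a+a_0)/2$ on a fixed neighborhood of $t_j$, and there are $n^{1-o(1)}$ points $t_j$. Hence $\liminf a_\varepsilon(f_0)/\psi_\varepsilon>a_0$.

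Now order the cells starting with $[0,1]$, followed by the other cells within a large fixed distance $R$ of the endpoints. Let $g\in\mathcal G$ satisfy (15). Then $g(0)=0$, so $g(t)\le t^\beta-F(t)\le a_0$ for all $t$. By Lemma 1, $g=o(1)$ on the cells near the endpoints.

Suppose that $g(t)\le-a_0$ elsewhere. On the side of $t$ facing away from the nearest $t_j$, we have $F(x)\ge F(t)-\eta$ for $|x-t|\le a_0^{1/\beta}$, where $\eta$ is small if $R$ and $n$ are large. On that side the downward cone has energy at least about $\frac12E_0(a_0)$. On the other side it has energy at least $\frac12 2^{-1/\beta}E_0(a_0)$. The sum exceeds $\kappa$ by a fixed amount if $\eta$ is small, contrary to (15) with $k=n$.

Thus $n^\beta b_\varepsilon(f_0)\le a_0$, and Theorem 2 gives $\limsup r_\varepsilon(f_0)/\psi_\varepsilon\le a_0$.

### 5.3. Sobolev classes

Let $\beta$ be an integer, $1\le p<\infty$ and $\alpha=\beta-1/p>0$. Replace $\rho(f)$ by $\|f^{(\beta)}\|_p$, with $f^{(\beta-1)}$ absolutely continuous. Define $\psi_\varepsilon$, $\kappa$ and $C^*$ with this seminorm and with $\alpha$ in place of $\beta$. The results of Lepski and Tsybakov (2000) quoted in Section 1 hold in this setting, with $L^{1/(2\alpha+1)}C^*$ as the constant for the ball of radius $L$.

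**Theorem 4.** *For every fixed $f_0$ with $\|f_0^{(\beta)}\|_p\le1$,*
$$C(f_0)=C^*\big(1-\|f_0^{(\beta)}\|_p^p\big)^{1/(p(2\alpha+1))}.$$

*Proof.* Put $L_0=(1-\|f_0^{(\beta)}\|_p^p)^{1/p}$.

Let $0<L<L_0$. The lower bound of Lepski and Tsybakov for radius $L$ uses functions $g_k$ with $\|g_k^{(\beta)}\|_p\le L$, supported on intervals whose lengths tend to $0$. Uniformly in $k$,
$$\|(f_0+g_k)^{(\beta)}\|_p^p\le\|f_0^{(\beta)}\|_p^p+(L+o(1))^p\le1.$$
So their bound applies at $f_0$.

Let $L>L_0$ and $3\eta=L-L_0$. Choose finitely many smooth functions $0\le\chi_i\le1$ with $\max_i\chi_i\equiv1$ on $[0,1]$. Choose them with supports in closed intervals $J_i$ such that $\|f_0^{(\beta)}\|_{L_p(J_i)}\le\eta$.

Consider any sequence $f=f_0+g$ in the ball with $\|g\|_\infty\to0$. Then $f^{(\beta)}\to f_0^{(\beta)}$ in the sense of distributions. Lower semicontinuity of the norm on the complement of $J_i$ gives
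$$\limsup\|f^{(\beta)}\|_{L_p(J_i)}^p\le L_0^p+\eta^p.$$
Also $\|g^{(j)}\|_p\to0$ for $j<\beta$, by interpolation. Hence $\|(\chi_ig)^{(\beta)}\|_p\le L$ eventually.

Let $W'$ be an auxiliary independent Wiener process. Then
$$\chi_i\,(dY-f_0\,dt)+\varepsilon\sqrt{1-\chi_i^2}\;dW'$$
is an observation of $\chi_ig$ in white noise of level $\varepsilon$. Apply the Lepski–Tsybakov test for radius $L$ to each of these observations. Apply their test for radius $2$ to $dY-f_0\,dt$. Reject if any of these finitely many tests rejects.

The error of the first type tends to $0$. The last test detects all alternatives with $\|g\|_\infty\ge2^{1+1/(2\alpha+1)}C^*\psi_\varepsilon$. For the remaining ones $\|g\|_\infty\to0$ and $\|g\|_\infty=\max_i\|\chi_ig\|_\infty$. They are therefore detected at any separation $C\psi_\varepsilon$ with $C>L^{1/(2\alpha+1)}C^*$. Let $L\to L_0$ from both sides. ∎

Thus on a Sobolev ball no fixed null is harder than zero, while on a Hölder ball with $\beta<1$ no null is easier.

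## References

1. Balakrishnan, S., Wasserman, L.: Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. Ann. Statist. **47**, 1893–1927 (2019)
2. Brutsche, J., Riepl, L.: Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668 (2026)
3. Burnashev, M.V.: On the minimax detection of an inaccurately known signal in a white Gaussian noise background. Theory Probab. Appl. **24**, 107–119 (1979)
4. Cai, T.T., Low, M.G.: A framework for estimation of convex functions. Statist. Sinica **25**, 423–456 (2015)
5. Chhor, J., Carpentier, A.: Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates. arXiv:2109.04346 (2021)
6. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. **4**, 387–421 (1989)
7. Davenport, H., Schinzel, A.: A combinatorial problem connected with differential equations. Amer. J. Math. **87**, 684–694 (1965)
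8. Derrida, B.: A generalization of the random energy model which includes correlations between energies. J. Physique Lett. **46**, 401–407 (1985)
9. Donoho, D.L.: Statistical estimation and optimal recovery. Ann. Statist. **22**, 238–270 (1994)
10. Dümbgen, L., Spokoiny, V.G.: Multiscale testing of qualitative hypotheses. Ann. Statist. **29**, 124–152 (2001)
11. Goldenshluger, A., Juditsky, A., Nemirovski, A.: Hypothesis testing by convex optimization. Electron. J. Stat. **9**, 1645–1712 (2015)
12. Ingster, Yu.I.: Asymptotically minimax hypothesis testing for nonparametric alternatives, I, II, III. Math. Methods Statist. **2**, 85–114, 171–189, 249–268 (1993)
13. Ingster, Yu.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Lecture Notes in Statistics 169, Springer (2003)
14. Kotekal, S., Chhor, J., Gao, C.: Locally sharp goodness-of-fit testing in sup norm for high-dimensional counts. arXiv:2409.08871 (2024)
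15. Lepski, O.V.: On asymptotically exact testing of nonparametric hypotheses. CORE Discussion Paper 9329, Université Catholique de Louvain (1993)
16. Lepski, O.V., Tsybakov, A.B.: Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. Probab. Theory Relat. Fields **117**, 17–48 (2000)
17. Rohde, A.: Adaptive goodness-of-fit tests based on signed ranks. Ann. Statist. **36**, 1346–1374 (2008)
18. Sharir, M.: On $k$-sets in arrangements of curves and surfaces. Discrete Comput. Geom. **6**, 593–613 (1991)
19. Valiant, G., Valiant, P.: An automatic inequality prover and instance optimal identity testing. SIAM J. Comput. **46**, 429–455 (2017)
20. Wei, Y., Wainwright, M.J.: The local geometry of testing in ellipses: tight control via localized Kolmogorov widths. IEEE Trans. Inform. Theory **66**, 5110–5129 (2020)
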